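# The Price of Subgaussian Off-Policy Learning with a Stationary-Point Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth corrections of importance sampling (IS) give value estimates that are subgaussian and can be optimized by gradient ascent. The resulting learning guarantee concerns a global maximizer, whereas gradient ascent only promises a stationary point. We determine how much of the guarantee survives. A learner accesses a class of at most $e^d$ policies only through $T$ adaptive oracle calls, each returning a stationary point of a differentiable objective over the mixtures of the class. Rewards are bounded, and the importance weights of each policy have $\alpha$-th moment at most $I$, with $\alpha\in(1,2]$ and $I\ge2$. Given $n$ samples and a small accuracy $\epsilon$, let $N=n(\epsilon^\alpha/I)^{1/(\alpha-1)}$. For $\log N\lesssim d\lesssim N$, we prove that the minimax probability of regret above $\epsilon$ is
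$$\exp\Big(-\Theta\big(k\log\tfrac{eN}{k}\big)\Big),\qquad k=\tfrac Nd\min\Big\{d,\ \log\big(1+\tfrac{Td}{N}\big)\Big\}.$$
In this model and range, a single call to any differentiable estimator has the same worst-case polynomial tail as vanilla IS, or a worse one. Recovering the guarantee of the global maximizer takes $e^{\Omega(d)}$ calls. The optimal trade-off is attained by maximizing vanilla IS on subsamples and using the correction only to choose among the results.

## 1 Introduction

Logs of past decisions, such as recommendations or treatments, are often the only data available for choosing a better policy. This task is called *off-policy learning* (Off-PL). The usual approach estimates the value of every candidate policy by *importance sampling* (IS) and maximizes the estimate. The estimator must therefore be both accurate and easy to optimize.

Metelli, Russo and Restelli [19] addressed the two requirements together. They proved that, under a moment condition on the weights, vanilla IS concentrates only polynomially. They then introduced a harmonic correction that is subgaussian when the second moment is finite and is differentiable in the policy. Consider $e^d$ policies whose weights have second moment at most $I$. By a union bound, a global maximizer of the corrected estimate has regret of order
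$$\sqrt{I\,(d+\log(1/\delta))/n}\tag{1}$$
with probability $1-\delta$.

The correction gives up linearity in the policy. On a convex set of policies, every stationary point of vanilla IS is a global maximizer. The harmonic estimate is concave when applied to rewards, but then the union bound does not control mixtures of the candidates. It is convex when applied to losses, and then (1) holds for mixtures, but a stationary point need not be a maximizer. One may hope that a better estimator, or a few restarts, would give (1) from stationary points alone.

We show that this is impossible when the class is accessed only through a stationary-point oracle, and we determine what can be achieved instead. Our bounds are worst-case. They hold for small regret, when $d$ lies between the logarithm of the effective sample size and the effective sample size, up to constants.

After defining the model (Section 2), we prove an anticoncentration bound for every learner that makes $T$ calls, whatever objectives it chooses (Section 3). We then analyze a learner that submits only vanilla IS objectives (Section 4). The two bounds match, up to constants in the exponent, for every $T$ (Section 5). With one call, the regret under a second moment condition is at least of order $\sqrt{I/(\delta n)}$. With polynomially many calls in $d$, it involves the *product* $d\log(1/\delta)$, up to logarithms, where (1) has the sum. Section 6 reviews the literature, and all proofs are in Appendix A.

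## 2 Preliminaries

Throughout, $\alpha\in(1,2]$ is fixed. The letters $c,C$, with or without subscripts, denote positive constants that depend only on $\alpha$. The same holds for constants hidden in asymptotic notation.

**Contextual Bandits** Let $\mathcal X$ and $\mathcal A$ be finite sets of contexts and actions. The data are $n$ independent triples $(x_i,a_i,r_i)$. Here $x_i\sim\rho$, the action is drawn from a behavioral policy $\pi_b(\cdot|x_i)$, and the reward $r_i\in[0,1]$ has a law that depends on $(x_i,a_i)$. We regard policies as vectors in $\mathbb R^{\mathcal X\times\mathcal A}$, so the expected reward $v(\pi)$ is linear in $\pi$. The *regret* of $\widehat\pi$ with respect to a finite class $\Pi$ is $\max_{\pi\in\Pi}v(\pi)-v(\widehat\pi)$.

**Importance Sampling** For $\pi\ll\pi_b$, let $\omega_\pi=\pi/\pi_b$ and $I_\alpha(\pi)=\mathbb E[\omega_\pi(x_1,a_1)^\alpha]$. The harmonic estimator of [19], applied to the losses $1-r_i$, is
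$$\widehat v_\lambda(\pi)=1-\frac1n\sum_{i\in[n]}\frac{\omega_\pi(x_i,a_i)}{1-\lambda+\lambda\,\omega_\pi(x_i,a_i)}\,(1-r_i).$$
Vanilla IS is the case $\lambda=0$. For a moment bound $I\ge1$ and an accuracy $\epsilon\in(0,1]$, the *effective sample size* is
$$N=n\,(\epsilon^\alpha/I)^{\frac1{\alpha-1}}.$$
For $\alpha=2$ this is $n\epsilon^2/I$. Our benchmark is the following variant of [19, Theorem 5.1], whose proof follows [21, 8].

**Proposition 2.1.** *Let $\lambda=(\epsilon/(8I))^{1/(\alpha-1)}$ and $c_0=\frac14 8^{-1/(\alpha-1)}$. Let $\Pi$ be a finite class with $I_\alpha(\pi)\le I$ for all $\pi\in\Pi$.*

*(i) For every $\pi\in\Pi$, each of the following events has probability at most $e^{-c_0N}$:*
$$\widehat v_\lambda(\pi)<v(\pi)-\tfrac\epsilon2,\qquad \widehat v_\lambda(\pi)>v(\pi)+\tfrac\epsilon2,\qquad \widehat v_0(\pi)>v(\pi)+\tfrac\epsilon2 .$$

*(ii) With probability at least $1-(|\Pi|+1)e^{-c_0N}$, every maximizer of $\widehat v_\lambda$ over $\Pi$, or over its convex hull $\operatorname{conv}\Pi$, has regret at most $\epsilon$.*

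**Learning from Stationary Points** An *objective* is a real function that is differentiable on a neighborhood of the set of all policies.

**Definition 2.1.** *A* stationary-point oracle *for $\Pi$ maps every objective $F$ to a policy $\bar\pi\in\operatorname{conv}\Pi$ such that*
$$\langle\nabla F(\bar\pi),\pi-\bar\pi\rangle\le0\qquad\forall\pi\in\Pi .$$

One call models a run of a first-order method to exact convergence. If $F$ is concave, the answer is a global maximizer over $\operatorname{conv}\Pi$. If $F$ is linear, the call solves the cost-sensitive classification problem used in [23, 8]. The true value $v$ is linear, so it has no spurious stationary points.

An *instance* consists of a bandit, a class with $\log|\Pi|\le d$ and $\max_{\pi\in\Pi}I_\alpha(\pi)\le I$, and an oracle for that class. A *$T$-call learner* knows $\mathcal X,\mathcal A,\rho,\pi_b$ and all numerical parameters. It sees the data and submits at most $T$ objectives, chosen adaptively and possibly at random. It then outputs any policy, which need not belong to $\operatorname{conv}\Pi$. Its computation is unrestricted, but it has no other access to $\Pi$. We study
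$$\delta^*_T=\inf_{T\text{-call learners}}\ \sup_{\text{instances}}\ \mathbb P(\text{regret}>\epsilon)$$
in the range
$$I\ge2,\qquad \epsilon\le10^{-4},\qquad d\ge1,\qquad C_0\log N\le d\le N/C_0,\tag{R}$$
where $C_0$ is a sufficiently large constant. In this range, Proposition 2.1 gives the global maximizer a failure probability of $e^{-\Omega(N)}$. The lower limit on $d$ excludes very small classes. Finally, we set
$$k=\frac Nd\min\Big\{d,\ \log\Big(1+\frac{Td}N\Big)\Big\}.$$

## 3 Anticoncentration of Learning from Stationary Points

Our main result is the following lower bound.

**Theorem 3.1.** *Under (R), for every integer $T\ge1$,*
$$\delta^*_T\ge\Big(\frac cN\Big)^{(\alpha-1)T}\qquad\text{and}\qquad\delta^*_T\ge\exp\Big(-Ck\log\frac{eN}k\Big).$$

For $T=1$, the first inequality says that a regret guarantee with confidence $1-\delta$ requires
$$\epsilon\ge c\Big(\frac{I}{\delta n^{\alpha-1}}\Big)^{1/\alpha}.$$
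This is the rate that [19, Theorem 3.1] established for the estimation error of vanilla IS. Here it applies to every differentiable objective. That includes the harmonic estimator on rewards or on losses, with any data-dependent $\lambda\in[0,1)$. It also includes doubly robust versions, divergence penalties and logarithmic smoothing [22].

The bound does not rely on a poor choice among stationary points. It applies in particular to learners that submit only concave objectives, and those are maximized exactly. Nor is it a small-sample effect: it depends on $n$ only through $N$, so it persists as $n\to\infty$ and $\epsilon\to0$.

**The Construction** The hard class consists of publicly known *decoys* and one hidden policy that is correlated with the rewards. A call must reveal the hidden policy only if the gradient, at the best mixture of decoys, prefers it to every decoy. An entire run therefore amounts to one linear comparison.

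The decoys are chosen so that a gradient can win this comparison, outside an unlikely event, only by averaging losses over a large subsample. That subsample must effectively contain order $d$ of the order $N$ informative samples. A few large weights of the hidden policy inside it cancel the advantage. We show that order $k$ large weights spoil $T$ such averages at once, and that the moment condition allows this with probability $(k/(eN))^{O(k)}$.

## 4 Vanilla Importance Sampling on Subsamples

The construction suggests how a learner should respond. By Proposition 2.1(i), vanilla IS on losses rarely overestimates a policy. Its weakness is that a few large weights can make it underestimate the best one. It is therefore enough to find one subsample that avoids those weights.

**Definition 4.1.** *For integers $B,L\ge1$ with $4BL\le n$, the* $(B,L)$-learner *proceeds as follows.*

1. *It forms $B$ disjoint batches, each made of $2L-1$ disjoint groups of $\lfloor n/(4BL)\rfloor$ samples. The remaining samples, at least $n/2$, are held out.*
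2. *For each batch and each union of $L$ of its groups, it submits the vanilla estimate $\widehat v_0$ computed on that union.*
3. *Among the answers, it returns one that maximizes $\widehat v_\lambda$ on the held-out samples, with $\lambda=(\epsilon/(16I))^{1/(\alpha-1)}$.*

The number of calls is $B\binom{2L-1}{L}\le B4^{L-1}$. They are linear and non-adaptive.

**Theorem 4.1.** *There are constants $c_2\le1/4$ and $C_2$ such that, if $B\max\{d,L\}\le c_2N$, then on every instance the $(B,L)$-learner satisfies*
$$\mathbb P(\text{regret}>\epsilon)\le\Big(\frac{C_2BL}{N}\Big)^{(\alpha-1)BL}.$$

For $L=1$ this is the usual split-and-validate method of boosting the confidence. Splitting alone stops at $B\asymp N/d$, because smaller batches overfit. Further confidence comes from increasing $L$, and the number of calls grows exponentially in $L$.

## 5 The Trade-off between Calls and Confidence

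Choosing $B$ and $L$ according to the budget matches Theorem 3.1.

**Theorem 5.1.** *Under (R), for every integer $T\ge1$,*
$$c\,k\log\frac{eN}k\ \le\ \log\frac1{\delta^*_T}\ \le\ C\,k\log\frac{eN}k .$$
*If moreover $T\le N/(C_0d)$, then $(c/N)^{(\alpha-1)T}\le\delta_T^*\le(CT/N)^{(\alpha-1)T}$.*

Thus adaptivity and nonlinear objectives improve the worst-case exponent by at most a constant factor. Table 1 lists the regimes.

| Number of calls | Order of $\log(1/\delta^*_T)$ |
|---|---|
| $1\le T\le N/d$ | $T\log(eN/T)$ |
| $T=(N/d)\,e^{L}$, with $1\le L\le d$ | $(N/d)\,L\log(ed/L)$ |
| $T\ge (N/d)\,e^{d}$ | $N$ |

*Table 1: Optimal confidence under (R).*

In terms of regret, the lower bounds read as follows.

**Corollary 5.1.** *Assume (R). Suppose that a $T$-call learner has regret at most $\epsilon$ with probability at least $1-\delta$ on every instance. Then*
$$\epsilon\ge c\Big(\frac{I}{\delta^{1/T}n^{\alpha-1}}\Big)^{\frac1\alpha}\qquad\text{and}\qquad\epsilon\ge c\,I^{\frac1\alpha}\Big(\frac{d\,\log(1/\delta)}{n\log(1+T)\log d}\Big)^{1-\frac1\alpha}.$$
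*If $\delta\le e^{-tN}$ for some $t>0$, then $1+T\ge e^{t'd}$, where $t'>0$ depends only on $t$ and $\alpha$.*

The last statement says that the confidence of the global maximizer costs a number of calls polynomial in $e^d$, the allowed size of the class.

For example, take $\alpha=2$, $I\ge2$, $\epsilon\le10^{-4}$, $\delta=e^{-d}$ and $T=d^2$, with $d$ large. For $C_0d\le N\le d^2$, Theorem 5.1 gives $\log(1/\delta_T^*)\asymp N(\log d)^2/d$. Since additional samples never hurt, the sample complexity is
$$\Theta\Big(\frac{I\,d^2}{\epsilon^2\log^2d}\Big),\qquad\text{against}\qquad O\Big(\frac{I\,d}{\epsilon^2}\Big)\text{ for the global maximizer.}$$

## 6 Related Works

Earlier anticoncentration bounds concern particular procedures: the empirical mean [4], vanilla IS [19], and empirical risk minimization [6]. Each is avoided by changing the procedure. Theorem 3.1 holds for all objectives and all ways of combining their stationary points.

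In Off-PL, Wang et al. [23] and Gabbianelli et al. [8] obtain exponential confidence from one linear call. Their bounds involve versions of the coverage ratio $\mathbb E\sum_a\pi(a|x)/\pi_b(a|x)$. Under a uniform behavioral policy this ratio equals the number of actions, even when $I_2(\pi)=1$. Sakhi et al. [22] obtain second moment bounds for selection by enumeration with a nonlinear estimator, and they linearize it for their PAC-Bayesian analysis. Our results determine what oracle calls can achieve from the moment condition alone.

For heavy-tailed learning, running an estimator on disjoint batches and aggregating or validating the results costs a factor $\log(1/\delta)$ in samples [13, 12]. Tournaments [16] avoid this factor but are computationally expensive. Cherapanamjeri et al. [5] asked whether very high confidence has an inherent computational price in covariance estimation and regression. They gave evidence from low-degree tests within the median-of-means framework. We prove a tight and unconditional trade-off of this kind for Off-PL in an oracle model. It does not settle their question for those two problems. Hazan and Koren [11] proved optimization-oracle lower bounds for online learning.

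Several ingredients come from elsewhere. Answering all queries from a pool of hypotheses while hiding the target is a device from lower bounds on parallel boosting [14, 17]. The estimate on Rademacher sums in Lemma A.2 is a form of Montgomery-Smith's inequality [20], used much as in the study of random polytopes [15]. The expression for $k$ parallels the transversal number of uniform hypergraphs [1]. Searching for an outlier-free subsample is the idea of RANSAC [7].

## 7 Discussion and Conclusions

The harmonic correction makes IS subgaussian while keeping it differentiable. We have shown that, in the range (R), no differentiable estimator transfers this guarantee to stationary points over every class. The best failure probability moves from the polynomial rate of vanilla IS to the rate of the global maximizer as the number of calls grows from one to exponential in $d$. The correction remains useful, since our optimal learner relies on it to select among candidates.

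The lower bound concerns black-box access to a worst-case class. It does not apply to a learner that can enumerate the class, and it proves no hardness for a specific family such as Boltzmann policies. It is informative mainly at small $\delta$, and we have not optimized the constants. Finding explicit policy classes that exhibit the same trade-off remains open.

# Appendix

## A Proofs and Derivations

### A.1 Proofs of Section 2

*Proof of Proposition 2.1.* For one sample, let $\omega$ be the weight, $\omega_\lambda=\omega/(1-\lambda+\lambda\omega)$ and $u=1-r$. Put $\mu=\mathbb E[\omega u]=1-v(\pi)$. Note that $\lambda\le\lambda^{\alpha-1}I=\epsilon/8$ and $\lambda n\epsilon/4=c_0N$.

With $z=\lambda\omega/(1-\lambda)$, we have $\lambda\omega_\lambda u=uz/(1+z)\le\log(1+uz)$. Hence
$$\mathbb E e^{\lambda\omega_\lambda u}\le e^{\lambda\mu/(1-\lambda)}\le e^{\lambda(\mu+\epsilon/4)},$$
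and Chernoff's bound controls the first event.

Next, $X=\omega u/(1+\lambda\omega)$ is at most both $\omega_\lambda u$ and $\omega u$. For $t\ge0$ we have $t/(1+t)\le t^{\alpha-1}$ and $e^{-t}\le1-t+t^\alpha$. The first inequality gives $\mathbb EX\ge\mu-\lambda^{\alpha-1}I$. The second then gives
$$\mathbb Ee^{-\lambda X}\le e^{-\lambda\mu+2\lambda^\alpha I}=e^{-\lambda(\mu-\epsilon/4)}.$$
Chernoff's bound now controls the other two events.

For (ii), exclude the first event for one optimal $\pi^*\in\Pi$, and the second event for every $\pi\in\Pi$. The function $\widehat v_\lambda-v$ is convex, so it is at most $\epsilon/2$ on $\operatorname{conv}\Pi$. Any maximizer $\widehat\pi$ therefore satisfies
$$v(\widehat\pi)\ge\widehat v_\lambda(\pi^*)-\epsilon/2\ge v(\pi^*)-\epsilon.\qquad\square$$

### A.2 Proofs of Section 3

We use three known facts.

**(F1)** *Nets* [10, 3]. Let $\theta\in(0,1/2]$ and consider any Borel probability measure on $\mathbb R^s$. With positive probability, $O(s\,\theta^{-1}\log(1/\theta))$ independent draws meet every open half-space of measure greater than $\theta$. The implied constant is absolute.

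**(F2)** *Harris's inequality* [9]. If $\mathcal E_1,\dots,\mathcal E_j$ are increasing events in independent real variables, then $\mathbb P(\bigcap_i\mathcal E_i)\ge\prod_i\mathbb P(\mathcal E_i)$.

**(F3)** *Lower tails* [18]. For independent $X_i\ge0$ and $t>0$,
$$\mathbb P\Big(\sum_i(X_i-\mathbb EX_i)\le-t\Big)\le\exp\Big(-\frac{t^2}{2\sum_i\mathbb EX_i^2}\Big).$$

**The Bandit** Set
$$\eta=\frac1{400},\qquad\zeta=\frac{4\epsilon}\eta,\qquad\beta=\Big(\frac{4\zeta}I\Big)^{\frac1{\alpha-1}},\qquad m=2n\zeta\beta,\qquad K=\lceil m^3\rceil .$$
Then $\zeta\le1/2$, $\beta\le1$, and $m=C_1N$ for a constant $C_1\ge1$. For large $C_0$, (R) gives
$$d\le m\le e^{d/16}.$$
It also makes $d$, and hence $m$, larger than any absolute constant needed below.

The contexts are $\{0\}\cup[K]$, with $\rho(0)=1-\zeta$ and $\rho(x)=\zeta/K$ otherwise. The actions are $\{\bot\}\cup[K]$. Let $\mathcal Y=[K]\times[K]$ be the set of *informative* context-action pairs, and call the pairs with a given context a *row*. The behavioral policy has $\pi_b(a|x)=\beta/K$ on $\mathcal Y$ and puts all remaining mass on $\bot$. Rewards vanish outside $\mathcal Y$.

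For $h\in\mathbb R^{\mathcal Y}$, let $h^\circ$ be $h$ with the mean of each row subtracted, and let $|h|_\alpha=(K^{-2}\sum_y|h_y|^\alpha)^{1/\alpha}$. We write $\|\cdot\|_1,\|\cdot\|_2$ for the unnormalized norms. If $h^\circ\ge-1$, define the policy $\pi_h$ by $\pi_h(\bot|0)=1$ and
$$\pi_h(a|x)=\frac{1+h^\circ_{(x,a)}}K\qquad\text{on }\mathcal Y.$$
Its moment is
$$I_\alpha(\pi_h)=1-\zeta+\tfrac I4\,|1+h^\circ|_\alpha^\alpha .\tag{P.1}$$
Since $I\ge2$, this is at most $I$ when $|1+h^\circ|_\alpha^\alpha\le2$. Row averaging is a contraction, so $|h^\circ|_\alpha\le2|h|_\alpha$, and the condition $|h|_\alpha\le1/5$ is sufficient.

**Large Weights** Fix $M\in[2,4m]$, to be chosen later, and put
$$\nu=\frac{\alpha-1}{16},\qquad\gamma=\frac{\nu M^{1-\alpha}}{64}.$$
Let $(Z_y)_{y\in\mathcal Y}$ be independent variables with values in $\{0\}\cup[1,M]$ and
$$\mathbb P(Z_y\ge z)=\nu M^{1-\alpha}/z,\qquad1\le z\le M.$$
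Integrating the tail and using $M^{\alpha-1}\ge(\alpha-1)(1+\log M)$ gives
$$\mathbb EZ_y=\nu M^{1-\alpha}(1+\log M)\le\frac1{16},\qquad\mathbb EZ_y^\alpha\le\frac{\nu\alpha}{\alpha-1}\le\frac18.\tag{P.2}$$

The next lemma bounds from below the probability that many averages of $Z$ are all large.

**Lemma A.1.** *Let $D\subseteq\mathcal Y$ with $|D|\le m$. Let $(p_j)$ be a family of at most $T$ probability vectors supported on $D$, with $\|p_j\|_2^2\le1/d$. Let $\mathcal E$ be the event that $\langle p_j,Z\rangle\ge2$ for all $j$.*

*(i) If $M=4m$, then $\mathbb P(\mathcal E)\ge\gamma^T$.*

*(ii) Let $\kappa=\frac md\log(1+\frac{Td}m)$. If $\kappa\le m/64$ and $M=2m/\kappa$, then $\mathbb P(\mathcal E)\ge\gamma^{62\kappa}$.*

Since $d\le m$, we have $\kappa\ge\log2$. The choice in (ii) thus satisfies $128\le M\le4m$.

*Proof.* Let $H_j=\{y:p_j(y)\ge2/M\}$. Call $j$ *peaked* if $p_j(H_j)\ge1/2$, and *flat* otherwise. For $y\in H_j$, the event $Z_y\ge2/p_j(y)$ has probability $32\gamma p_j(y)$. For peaked $j$, independence therefore gives
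$$\mathbb P(\langle p_j,Z\rangle\ge2)\ge1-e^{-16\gamma}\ge\gamma.\tag{P.3}$$
If $M=4m$, the mass outside $H_j$ is at most $|D|/(2m)\le1/2$. Every index is then peaked, and (F2) proves (i).

For (ii), put $\sigma=Td/m$, so that $2d/M=\log(1+\sigma)$. Suppose some index $j$ is peaked. Then $1/d\ge\|p_j\|_2^2\ge1/M$, so $\log(1+\sigma)\le2$. This implies $\sigma\le4\log(1+\sigma)$, that is, $T\le4\kappa$. Hence there are always at most $4\kappa$ peaked indices.

To treat the flat indices, let
$$\mathcal S=\{A\subseteq D:\ p_j(A)\ge2/M\text{ for every flat }j\},\qquad S=\{y\in D:Z_y=M\}.$$
If $S\in\mathcal S$, then $\langle p_j,Z\rangle\ge2$ for every flat $j$.

We first consider a denser set $S'$, which contains each point of $D$ independently with probability $q=64/M\le1/2$. For flat $j$, the sum $p_j(S'\setminus H_j)$ has mean at least $q/2$. The second moments of its terms add up to at most $q\min\{1/d,2/M\}$. Since $2/M\le q/4$, (F3) with $t=q/4$ gives
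$$\mathbb P\big(p_j(S')<2/M\big)\le e^{-\max\{2d/M,\,1\}}=\min\Big\{\frac1{1+\sigma},\frac1e\Big\}.$$
We combine (F2), the bound $1-t\ge e^{-2t}$ on $[0,1/2]$, and $\sigma/(1+\sigma)\le\log(1+\sigma)$ to obtain
$$\mathbb P(S'\in\mathcal S)\ge e^{-2T/(1+\sigma)}\ge e^{-2\kappa}.$$
Since $mq=32\kappa$, Jensen's inequality yields
$$\mathbb E\big[|S'|\ \big|\ S'\in\mathcal S\big]\le\log\frac{\mathbb Ee^{|S'|}}{\mathbb P(S'\in\mathcal S)}\le(e-1)mq+2\kappa\le57\kappa .$$

Now $\mathbb P(Z_y=M)=\gamma q$. So $S$ has the law of the set obtained by keeping each point of $S'$ independently with probability $\gamma$. Requiring that every point be kept, and applying Jensen's inequality again,
$$\mathbb P(S\in\mathcal S)\ge\mathbb E\big[\gamma^{|S'|}\,\mathbf 1\{S'\in\mathcal S\}\big]\ge e^{-2\kappa}\gamma^{57\kappa}\ge\gamma^{58\kappa}.$$
The event $\{S\in\mathcal S\}$ is increasing in $Z$. Combining it with (P.3) through (F2) proves (ii). $\square$

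**The Decoys** Let $\xi$ be uniform on $\{\pm1\}^{\mathcal Y}$ and independent of $Z$. Call $z\in[0,M]^{\mathcal Y}$ *tame* if every row mean of $z$ is at most $1/8$ and $|z|_\alpha\le2$.

Apply (F1) with $\theta=e^{-d/4}$ to the law of $\xi$ and to the law of $Z\,\mathbf 1\{Z\text{ tame}\}$. This gives a net of sign vectors and a net of tame vectors, which we fix once and for all. Let $\mathcal W$ consist of both nets and the vectors $Ke_y$ for $y\in\mathcal Y$, where $e_y$ is a coordinate vector. Define
$$\Pi_0=\{\pi_{w/15}:w\in\mathcal W\},\qquad\tau(g)=\max_{w\in\mathcal W}\langle g,w\rangle .$$
Each $h=w/15$ satisfies $h^\circ\ge-1$ and $|h|_\alpha\le1/5$, so every decoy has moment at most $I$. Moreover,
$$|\Pi_0|+1=O(K^2d\,e^{d/4})=O(d\,e^{5d/8}),$$
which is at most $e^d$.

Let $\ell=\lfloor d/10\rfloor$. For $g\in\mathbb R^{\mathcal Y}$, write $g=g'+g''$, where $g'$ keeps the $\ell$ entries of largest absolute value.

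**Lemma A.2.** *Let $g$ have zero row sums, and let $\tau=\tau(g)$.*

*(i) $\tau\ge0$, and $g_y\le\tau/K$ for all $y$.*

*(ii) $\mathbb P(\langle g,\xi\rangle>\tau)\le e^{-d/4}$ and $\mathbb P(Z\text{ is tame and }\langle g,Z\rangle>\tau)\le e^{-d/4}$.*

*(iii) $\|g'\|_1\le\tau$ and $\sqrt d\,\|g''\|_2\le8\tau$.*

*Proof.* Part (i) holds because $Ke_y\in\mathcal W$ and $\max_yg_y\ge0$. Part (ii) holds because the set $\{w:\langle g,w\rangle>\tau\}$ misses both nets.

For (iii), note that $(3/32)^\ell>e^{-d/4}$. By (ii), any level that $\langle g,\xi\rangle$ reaches with probability at least $(3/32)^\ell$ is at most $\tau$.

With probability at least $2^{-\ell-1}\ge(3/32)^\ell$, the signs $\xi$ match those of $g'$ and $\langle g'',\xi\rangle\ge0$. Hence $\|g'\|_1\le\tau$.

Next, sort the entries of $g$ by decreasing absolute value and deal them cyclically into $\ell$ blocks. In absolute value, the entry that a block receives in one round dominates all entries of the next round. So each block has Euclidean norm at least $\|g''\|_2/\sqrt\ell$.

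A Rademacher sum $R$ satisfies $\mathbb ER^4\le3(\mathbb ER^2)^2$. The Paley–Zygmund inequality and symmetry then give $\mathbb P(R\ge\frac12\sqrt{\mathbb ER^2})\ge3/32$. Applying this to the $\ell$ independent blocks shows that $\tau\ge\frac12\sqrt\ell\,\|g''\|_2$. Finally, $\ell\ge d/16$. $\square$

**One Comparison** Fix $D\subseteq\mathcal Y$ with $|D|\le m$. Call an event *external* if it is determined by $(\xi_y,Z_y)_{y\notin D}$. Let $\mathcal V$ be the external event on which $\sum_{y\notin D}Z_y^\alpha\le K^2$ and, in each row, the entries of $Z$ outside $D$ add up to at most $K/10$. By (P.2) and the inequalities of Markov and Hoeffding,
$$\mathbb P(\mathcal V^c)\le\frac18+K\exp\Big(-2\Big(\frac3{80}\Big)^2\frac K{M^2}\Big)\le\frac14 .\tag{P.4}$$
On $\mathcal V$, the vector $Z$ is tame whatever its values on $D$, because $mM/K\le1/40$ and $mM^2\le K^2$.

**Lemma A.3.** *Let $g$ have zero row sums and let $\tau=\tau(g)$. Define $b_y=\max\{-g''_y,0\}$ for $y\in D$, and $b_y=0$ otherwise. There is an external event $\mathcal G_g$ of probability at most $4e^{-d/4}$ such that, on $\mathcal V\setminus\mathcal G_g$ and for all values of $(\xi_y,Z_y)_{y\in D}$,*
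$$\langle g,\xi+Z\rangle\le5\tau+2\|b\|_1-\langle b,Z\rangle .$$

*Proof.* Let $A=\sum_{y\in D}\max\{-g_y,0\}$. By Lemma A.2(iii), $A\le\tau+\|b\|_1$. Let $\mathcal G_g$ be the union of the two events
$$\Big\{\sum_{y\notin D}g_y\xi_y>\tau\Big\},\qquad\mathcal V\cap\Big\{\sum_{y\notin D}g_yZ_y>\tau+A\Big\}.$$

By symmetry, $\sum_{y\in D}g_y\xi_y\ge0$ with probability at least $1/2$. This is independent of the first event, and the two together imply $\langle g,\xi\rangle>\tau$.

By (P.2) and Markov's inequality, $\sum_{y\in D}g_yZ_y\ge-A$ with probability at least $1/2$. This is independent of the second event, and the two together imply that $Z$ is tame and $\langle g,Z\rangle>\tau$. By Lemma A.2(ii), each of the two displayed events thus has probability at most $2e^{-d/4}$.

On $\mathcal V\setminus\mathcal G_g$, the coordinates outside $D$ contribute at most $2\tau+A$ to $\langle g,\xi+Z\rangle$. By Lemma A.2(i), the coordinates in $D$ with $g_y\ge0$ contribute at most $m(M+1)\tau/K\le\tau$. Those with $g_y<0$ contribute at most $A-\langle b,Z\rangle$. The total is at most $3\tau+2A-\langle b,Z\rangle$, and the claim follows. $\square$

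*Proof of Theorem 3.1.* Fix a learner. Steps 1 to 4 assume $T\le e^{d/8}$.

**Step 1: a random instance.** Draw $(\xi,Z)$, and let the reward of $y\in\mathcal Y$ be $(1+\xi_y)/2$. If $Z$ is tame, put
$$\pi^\dagger=\pi_{\eta(\xi+Z)},\qquad\Pi=\Pi_0\cup\{\pi^\dagger\}.$$
Otherwise put $\Pi=\Pi_0$. For tame $Z$, the vector $h=\eta(\xi+Z)$ has $h^\circ\ge-3\eta$ and $|h|_\alpha\le3\eta$. So $\Pi$ is always a valid class.

For every objective $F$, fix in advance a maximizer $\pi_F$ of $F$ over $\operatorname{conv}\Pi_0$. The oracle returns $\pi_F$ if it is stationary for $\Pi$. Otherwise it returns a maximizer over $\operatorname{conv}\Pi$. This oracle satisfies Definition 2.1.

Let $g_F=(\nabla F(\pi_F)|_{\mathcal Y})^\circ$, which has zero row sums. Then
$$\langle\nabla F(\pi_F),\pi_h-\pi_{h'}\rangle=K^{-1}\langle g_F,h-h'\rangle .$$
Suppose that
$$\langle g_F,\xi+Z\rangle\le21\,\tau(g_F).\tag{P.5}$$
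Since $21\eta<1/15$, the gradient then scores $\pi^\dagger$ no higher than some decoy. As $\pi_F$ is stationary for $\Pi_0$, it is stationary for $\Pi$, and the oracle returns it.

**Step 2: the reference run.** Let $D$ be the set of informative pairs in the data. We have $\mathbb E|D|\le n\zeta\beta=m/2$, so $|D|\le m$ with probability at least $1/2$. Condition on such data and on the learner's random seed. This fixes $\xi$ on $D$ and leaves the joint law of $Z$ and $(\xi_y)_{y\notin D}$ unchanged.

Run the learner with the answers $F\mapsto\pi_F$. This *reference run* is determined by the conditioning. It produces at most $T$ vectors $g_j=g_{F_j}$ and an output $\widehat\pi$. If (P.5) holds for every $j$, induction on the calls shows that the actual run equals the reference run.

**Step 3: the hidden policy is never revealed.** Let $\mathcal O$ be the external event on which all of the following hold:

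- $\mathcal V$ occurs, and none of the events $\mathcal G_{g_j}$ occurs;
- in each row, the entries of $\xi$ outside $D$ have a sum of absolute value at most $K/m$;
- $\sum_{(x,a)\in\mathcal Y\setminus D}\widehat\pi(a|x)\,\xi_{(x,a)}\le K/m$.

The coefficients of each of these Rademacher sums have squared norm at most $K$. By (P.4), Lemma A.3 and Hoeffding's inequality,
$$\mathbb P(\mathcal O^c)\le\tfrac14+4Te^{-d/4}+(2K+1)e^{-m/2}\le\tfrac12 .$$

Let $b_j$ be the vector of Lemma A.3 for $g_j$. For each $j$ with $\|b_j\|_1>8\tau(g_j)$, set $p_j=b_j/\|b_j\|_1$. Lemma A.2(iii) gives $\|p_j\|_2^2\le1/d$. Let $\mathcal E$ be the event of Lemma A.1 for these vectors. It depends only on $(Z_y)_{y\in D}$, so it is independent of $\mathcal O$.

On $\mathcal O\cap\mathcal E$, Lemma A.3 gives (P.5) for every $j$. Indeed, if $\|b_j\|_1\le8\tau(g_j)$, its bound is at most $21\tau(g_j)$. Otherwise $\langle b_j,Z\rangle\ge2\|b_j\|_1$, and its bound is at most $5\tau(g_j)$. The learner therefore outputs $\widehat\pi$.

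**Step 4: the regret.** On $\mathcal O$, the vector $Z$ is tame and every row mean of $\xi$ has absolute value at most $2/m$. Hence
$$\langle\xi,\xi^\circ\rangle\ge K^2(1-4/m^2),\qquad|\langle\xi,Z^\circ\rangle|\le2\|Z\|_1\le K^2/4 .$$
Every policy has value $v(\pi)=\frac\zeta{2K}\sum_{(x,a)\in\mathcal Y}\pi(a|x)(1+\xi_{(x,a)})$. It follows that
$$v(\pi^\dagger)\ge\frac\zeta2\Big[1-\frac2m+\eta\Big(\frac34-\frac4{m^2}\Big)\Big],\qquad v(\widehat\pi)\le\frac\zeta2\Big[1+\frac2m\Big].$$
Since $m$ is large, the regret exceeds $\zeta\eta/4=\epsilon$.

The worst-case failure probability is at least its average over the random instance. Lemma A.1 therefore gives, for $T\le e^{d/8}$,
$$\delta_T^*\ge\tfrac14\gamma^T\quad\text{with }M=4m,\tag{P.6}$$
$$\delta^*_T\ge\tfrac14\gamma^{62\kappa}\quad\text{with }M=2m/\kappa,\ \text{ if }\kappa\le m/64.\tag{P.7}$$

**Step 5: a bound for all $T$.** Use the same bandit with $K=2$. Let $\Pi$ contain the two policies that play action $1$, respectively action $2$, in every nonzero context, and $\bot$ in context $0$. By (P.1), both have moment at most $I$. Fix any oracle, and consider the rewards $\mathbf 1\{a=1\}$ and $\mathbf 1\{a=2\}$ on $\mathcal Y$.

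With probability $(1-\zeta\beta)^n\ge e^{-m}$, no informative pair is observed, and the two instances are indistinguishable. The two regrets of any output add up to at least $\zeta>2\epsilon$. Hence, for every $T$,
$$\delta^*_T\ge\tfrac12e^{-C_1N}.\tag{P.8}$$

**Step 6: conclusion.** If $T\le N$, then $T\le m\le e^{d/8}$, and (P.6) gives the first inequality of the theorem. If $T>N$, that inequality follows from (P.8) for a small enough $c$.

For the second inequality, note that $t\mapsto t\log(1+T/t)$ is increasing and $m=C_1N$. Thus
$$\log2\le k\le\kappa\le C_1\frac Nd\log\Big(1+\frac{Td}N\Big).$$
If $\kappa>m/64$, this implies $k\ge N/64$, and (P.8) suffices.

If $\kappa\le m/64$, then $T\le me^{d/64}\le e^{d/8}$, so (P.7) applies. In this case $\kappa\le C_1k$ and
$$\gamma=\frac\nu{64}\Big(\frac\kappa{2m}\Big)^{\alpha-1}\ge\frac{c\,k}N .$$
Therefore $\log(1/\delta^*_T)\le Ck\log(eN/k)$. $\square$

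### A.3 Proofs of Section 4

*Proof of Theorem 4.1.* Let $c_1=2^{-\alpha/(\alpha-1)}c_0$ and $c_2=c_1/16$. Let $n_0=\lfloor n/(4BL)\rfloor$, $N_0=Nn_0/n$ and $\varphi=(BL/N)^{\alpha-1}$. Since $4BL\le N\le n$, we have $N_0\ge N/(8BL)$. The hypothesis then gives $d\le c_1LN_0/2$.

Fix an optimal $\pi^*\in\Pi$. Call a group *bad* if its vanilla estimate of $v(\pi^*)$ is below $v(\pi^*)-\epsilon/4$. The von Bahr–Esseen inequality [2] states that $\mathbb E|\sum_iX_i|^\alpha\le2\sum_i\mathbb E|X_i|^\alpha$ for independent centered variables. Each centered term here has $\alpha$-th moment at most $4I$. By Markov's inequality, a group is bad with probability at most
$$\frac{128\,I}{n_0^{\alpha-1}\epsilon^\alpha}=128\,N_0^{1-\alpha}\le1024\,\varphi .$$

Call a batch *good* if it has fewer than $L$ bad groups and no union of $L$ of its groups overestimates any $\pi\in\Pi$ by more than $\epsilon/4$. Apply Proposition 2.1(i) with accuracy $\epsilon/2$ to each union. The probability that a batch is not good is at most
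$$4^L(1024\varphi)^L+4^Le^{d}e^{-c_1LN_0}\le(4096\varphi)^L+\big(4e^{-c_1N_0/2}\big)^L\le(C\varphi)^L .$$
The last step uses $e^{-t}\le t^{1-\alpha}$ for $t>0$. The batches are independent, so some batch is good except with probability $(C\varphi)^{BL}$.

A good batch contains $L$ groups that are not bad. Let $\widehat v_0$ be the estimate on their union, and let $\bar\pi$ be the oracle's answer. Since $\widehat v_0$ is affine, $\bar\pi$ maximizes it over $\operatorname{conv}\Pi$, and the bound $\widehat v_0-v\le\epsilon/4$ extends to $\operatorname{conv}\Pi$. Hence
$$v(\bar\pi)\ge\widehat v_0(\bar\pi)-\epsilon/4\ge\widehat v_0(\pi^*)-\epsilon/4\ge v(\pi^*)-\epsilon/2 .$$

The answers are independent of the held-out samples. They have moment at most $I$, because $I_\alpha$ is convex. By Proposition 2.1(ii) with accuracy $\epsilon/2$, the selected answer is within $\epsilon/2$ of the best one, except with probability
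$$(B4^{L-1}+1)\,e^{-c_1N/2}\le\big(8e^{-c_1N/(2BL)}\big)^{BL}\le(C\varphi)^{BL}.$$
Adding the two failure probabilities completes the proof. $\square$

### A.4 Proofs of Section 5

*Proof of Theorem 5.1.* The lower bounds on $\delta_T^*$ are Theorem 3.1. Let $c_3=\min\{c_2,1/(eC_2)\}$, and take $C_0\ge1/c_3$. If $T\le N/(C_0d)$, Theorem 4.1 with $B=T$ and $L=1$ gives $\delta^*_T\le(C_2T/N)^{(\alpha-1)T}$.

For general $T$, choose
$$B=\min\{T,\lfloor c_3N/d\rfloor\},\qquad L=\min\{\lfloor d\rfloor,\ 1+\lfloor\log_4(T/B)\rfloor\}.$$
Then $B4^{L-1}\le T$ and $BL\le Bd\le c_3N$, so Theorem 4.1 applies.

We claim that $BL\ge c_3k/6$. If $B=T$, this follows from $T\ge k$. Otherwise $B\ge c_3N/(2d)$. We also have $T/B\ge Td/N$, and $1+\lfloor\log_4t\rfloor\ge\frac13\log(1+t)$ for $t\ge1$. Thus $L\ge\frac13\min\{d,\log(1+Td/N)\}$, which proves the claim.

The map $t\mapsto t\log(N/(C_2t))$ is increasing on $(0,c_3N]$. Therefore
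$$\log\frac1{\delta_T^*}\ge(\alpha-1)BL\log\frac N{C_2BL}\ge\frac{(\alpha-1)c_3}6\,k\log\frac{eN}k.\qquad\square$$

*Proof of Corollary 5.1.* We have $\delta\ge\delta^*_T$. The first bound of Theorem 3.1 gives $N^{\alpha-1}\ge c\,\delta^{-1/T}$, which is the first claim.

Let $\Lambda=\min\{d,\log(1+T)\}$, so that $k\le N\Lambda/d\le N$. The map $t\mapsto t\log(eN/t)$ is increasing on $(0,N]$. The second bound of Theorem 3.1 therefore gives
$$\log\frac1\delta\le CN\,\frac\Lambda d\log\frac{ed}\Lambda .$$
Since $\log2\le\Lambda\le\log(1+T)$, solving for $N$ gives the second claim.

If $\delta\le e^{-tN}$, the same inequality gives $\frac\Lambda d\log\frac{ed}\Lambda\ge t/C$. The left side tends to zero as $\Lambda/d\to0$. Hence $\Lambda\ge t'd$ for some $t'>0$ that depends only on $t$ and $\alpha$. $\square$
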